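# Decidability and Complexity of Deallocation for Symbolic Heaps with Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which assertions of separation logic with Presburger arithmetic and arrays can be deallocated. Given a disjunction of symbolic heaps, is there a terminating program that frees every heap satisfying it and never touches an unallocated cell? Precision is necessary but not sufficient. For quantifier-free pure parts with binary constants, we show that the problem is coNP-complete if the start addresses of arrays contain no existential variables, or if each disjunct has at most one array. It is coNEXP-complete if the contents of cells contain no existential variables, which is the condition of Brotherston et al. It is undecidable under the condition on array sizes that Kimura and Tatsuta use to decide entailment, even for one precise symbolic heap with two arrays. We also count reads. A precise assertion whose heaps are intervals of addresses can always be deallocated. If it has at most $k$ points-to atoms per disjunct, the number of reads needed is $2^{\Theta(k)}$ in the worst case.

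## 1 Introduction

In separation logic, an assertion describes the memory that a program owns. A program may access only this memory, and it should eventually release all of it. Existential variables make the release difficult, because the program cannot see their values. It has to discover the extent of its memory by reading cells, and before each read it must already know that the cell is allocated.

We study this problem for *symbolic heaps* $\exists\vec y(\Pi\land\Sigma)$ with arrays. Here $\Pi$ is a Presburger formula, and $\Sigma$ is a separating conjunction of points-to atoms $t\mapsto u$ and array atoms $\mathrm{Arr}(t,u)$. Kimura and Tatsuta [9] use disjunctions of symbolic heaps as assertions for a small C-like language. We call a program of that language a *destructor* of an assertion if it safely turns every heap satisfying the assertion into the empty heap. Our question is whether a given assertion has a destructor.

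Earlier work on these assertions concerns entailment and biabduction. Kimura and Tatsuta [9, 10] decide entailment when the array sizes in the succedent have no existential variables. Brotherston et al. [5] decide it when the cell contents in the succedent have none. Su et al. [16] treat pointer arithmetic together with an inductive predicate. The two conditions of [9] and [5] are incomparable, and [9] gives Hoare triples that favour each of them. We will see that for deallocation only the second gives decidability.

Destructors are a standard example in deductive synthesis [15], where they are found by proof search. Run-time checkers compute the memory described by an assertion under syntactic restrictions on its variables [1, 12]. These methods give sufficient conditions. A necessary condition is *precision* [13], which says that no heap has two different subheaps satisfying the assertion. To our knowledge, the decision problem lying between these conditions has not been studied.

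A motivating example is
$$G\;\equiv\;(x\mapsto 0 * y\mapsto 1)\lor(y\mapsto 0 * z\mapsto 1)\lor(z\mapsto 0 * x\mapsto 1).$$
Any two disjuncts disagree about a cell, so $G$ is precise. But if $x,y,z$ are distinct addresses, no cell is known to be allocated, and a destructor has no safe first access. This is Berry's stable but non-sequential function [2], written as an assertion.

The current paper classifies the problem according to where existential variables occur. The complexity bounds are for quantifier-free pure parts with binary constants.

| Existential variables are excluded from | Existence of a destructor |
|---|---|
| start addresses of arrays | coNP-complete |
| contents of cells (as in [5]) | coNEXP-complete |
| sizes of arrays (as in [9]) | $\Pi^0_1$-complete |

The number of arrays gives a second boundary. With one array per disjunct the problem is coNP-complete, and with two it is undecidable. In all these decidable cases, an assertion with a destructor has one whose number of reads is bounded independently of the heap. Under the size condition this can fail.

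Our starting point is the notion of a *deadlock*, a finite set of candidate heaps that no safe read distinguishes. Deadlocks are essentially the linearly coherent sets by which Bucciarelli and Ehrhard [6] characterize sequential functions, and our criterion for destructors adapts their characterization. The new results are the bounds on the size of deadlocks, the matching hardness results, and the bounds on reads.

Section 2 fixes the assertions and programs. Section 3 presents the decision procedure and states the classification. Section 4 proves the procedure correct, and Section 5 proves the lower bounds. Section 6 counts reads. Section 7 concludes.

## 2 Separation Logic with Arrays

This section recalls the system of [9] and defines our problem.

### 2.1 Syntax and Semantics

Terms are built by $+$ from variables and natural numbers. A pure formula $\Pi$ is a formula of Presburger arithmetic. Spatial formulas, symbolic heaps and assertions are given by
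$$\Sigma ::= \mathrm{emp}\mid t\mapsto t\mid \mathrm{Arr}(t,t)\mid \Sigma*\Sigma,\qquad \phi ::= \exists\vec y(\Pi\land\Sigma),\qquad A ::= \phi_1\lor\dots\lor\phi_m .$$
The variables $\vec y$ are called *bound*.

A store $s$ maps variables to $\mathbb N$. A heap $h$ is a finite partial map from $\mathbb N\setminus\{0\}$ to $\mathbb N$. The spatial formulas are interpreted as follows.

- $\mathrm{emp}$ holds if $h$ is empty.
- $t\mapsto u$ holds if $h$ is the single cell $s(t)$ with content $s(u)$.
- $\mathrm{Arr}(t,u)$ holds if $s(t)\le s(u)$ and $\mathrm{Dom}(h)=[s(t),s(u)]$.
- $\Sigma_1*\Sigma_2$ holds if $h$ is the disjoint union of heaps satisfying $\Sigma_1$ and $\Sigma_2$.

In complexity statements, pure parts are Boolean combinations of linear equations and inequalities, and constants are written in binary. Multiplication by a constant is expressed by repeated doubling with extra bound variables. We write $|A|$ for the size of $A$.

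### 2.2 Programs and Destructors

Programs have assignments, conditionals and while loops over natural numbers with $+$, $=$ and $<$. This heap-free part of the language is Turing complete. There are four heap commands.

The read `x=*y`, the write `*x=y` and the command `free(x)` each access one cell, and they fault if it is not allocated. The command `x=malloc(y)` allocates a block. It may always fail, in which case it returns $0$ and leaves the heap unchanged. There is no test for whether an address is allocated.

A program $P$ is a **destructor** of $A$ if, whenever $s,h\models A$, every run of $P$ from $(s,h)$ terminates without a fault and ends with the empty heap. The program may use the free variables of $A$. The **deallocation problem** asks whether a given assertion has a destructor.

### 2.3 Conditions on Existential Variables

We consider four conditions on an assertion.

- **(Pos)** In each atom $\mathrm{Arr}(t,u)$, the term $t$ has no bound variable.
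- **(Size)** Each array atom has the form $\mathrm{Arr}(t,t+u)$, where $u$ has no bound variable.
- **(Val)** In each atom $t\mapsto u$, the term $u$ has no bound variable.
- **(One)** Each disjunct has at most one array atom.

(Size) is the condition of [9], and (Val) is that of [5]. We call an assertion *contiguous* if the domain of every heap satisfying it is an interval, possibly empty.

**Example.** Consider

(i) $\exists y\,(x\mapsto y*\mathrm{Arr}(x+1,x+y))$,

(ii) $\exists y\,(\mathrm{Arr}(x,x+y)*x+y+1\mapsto 0)$.

Both are contiguous and satisfy (Pos) and (One), and (ii) also satisfies (Val). A destructor of (i) reads the length at $x$ and then frees the block. Assertion (ii) has no destructor, since a $0$ inside the array looks like the terminator. The assertion $G$ satisfies all four conditions and has no destructor.

## 3 Decision Procedure

### 3.1 Layouts and Deadlocks

Fix an assertion $A$ and a store $s$. A *layout* $\pi$ at $s$ consists of a disjunct $\exists\vec y(\Pi\land\Sigma)$ and values for $\vec y$ under which $\Pi$ is true and $\Sigma$ is satisfiable.

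The *footprint* $D_\pi$ is the set of addresses occupied by $\Sigma$. The points-to atoms define a partial map $c_\pi$ on $D_\pi$. We call its arguments the *points-to addresses* of $\pi$, and we say that $\pi$ *stores* $c_\pi(p)$ at $p$. A heap $h$ *realizes* $\pi$ if $\mathrm{Dom}(h)=D_\pi$ and $c_\pi\subseteq h$. Thus $s,h\models A$ iff $h$ realizes some layout at $s$.

Two layouts *clash* at $p$ if they store different values at $p$. A layout *omits* $p$ if $p$ is outside its footprint. For a nonempty set $T$ of layouts, put $\mathrm{Core}(T)=\bigcap_{\pi\in T}D_\pi$.

A **deadlock** is a finite set $T$ of layouts at one store such that

- the footprints of its members are not all equal, and
- no two members clash at an address in $\mathrm{Core}(T)$.

Two layouts are realized by subheaps of a common heap iff they do not clash. Any clash between them lies in both footprints. Hence *$A$ is precise iff it has no deadlock with two members.*

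**Theorem 1 (Criterion for Deallocation).** *An assertion $A$ has a destructor iff it has no deadlock. From $A$ one can compute a program $P_A$ that is a destructor of $A$ whenever $A$ has one.*

The proof is given in Section 4.1.

### 3.2 Translation into Presburger Arithmetic

Let $d\ge2$, and let $\phi_1,\dots,\phi_d$ be disjuncts of $A$. Repetitions are allowed, and bound variables are renamed apart.

Let $\mathrm{Ok}_j$ be the pure part of $\phi_j$, together with the linear conditions saying that its addresses are nonzero, its arrays are nonempty, and its atoms are pairwise disjoint. Let $\mathrm{In}_j(p)$ say that $p$ is an address of some atom of $\phi_j$. With a fresh variable $p$, define $\mathrm{Dead}(\phi_1,\dots,\phi_d)$ as
$$\bigwedge_j \mathrm{Ok}_j\;\land\;\mathrm{In}_1(p)\land\neg\mathrm{In}_2(p)\;\land\bigwedge_{t\mapsto u,\;t'\mapsto u'}\Bigl((t=t'\land u\ne u')\to\bigvee_j\neg\mathrm{In}_j(t)\Bigr).$$
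The last conjunction ranges over all pairs of points-to atoms in the sequence.

This formula restates the definition of a deadlock. So $A$ has a deadlock with at most $d$ members iff one of these formulas is satisfiable. Each has size polynomial in $d$ and $|A|$, and is quantifier-free if the pure parts are. In particular, precision is decidable.

**Example.** For $G$, every formula with $d=2$ is unsatisfiable. The formula for the three different disjuncts is satisfiable with $(x,y,z)=(1,2,3)$, because the core is then empty.

### 3.3 Decidability

Under (Pos), (One) or (Val), the procedure tests these formulas for a single value of $d$, which is given in Section 4.2.

**Theorem 2 (Classification).** *For quantifier-free pure parts with binary constants, the deallocation problem is*

1. *coNP-complete under (Pos), and also under (One);*
2. *coNEXP-complete under (Val), with or without (Size);*
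3. *$\Pi^0_1$-complete in general and under (Size).*

*The hardness in (1) holds for assertions satisfying all four conditions. The hardness in (3) holds for a single precise symbolic heap with two array atoms and six points-to atoms. Cases (1) and (2) remain decidable for arbitrary Presburger pure parts.*

This settles all eight combinations of (Pos), (Size) and (Val), and adding (Size) never changes the answer. By (3), no sound synthesis calculus with recursively enumerable derivations produces destructors for all assertions that satisfy (Size) and have one.

**Remark.** Case (1) extends to arrays reached through pointers. Suppose every disjunct contains $t\mapsto y$, where $y$ is bound and $t$ is one term without bound variables. The address $t$ lies in every core, so all members of a deadlock give $y$ the same value. Turning $y$ into a new free variable therefore does not affect the existence of a deadlock. This step can be repeated before (Pos) is checked.

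## 4 Correctness of Decision Procedure

### 4.1 Correctness of the Criterion

We begin with a lemma that forces a destructor to read certain cells. It is used again in Section 6.

**Lemma 1.** *Let $P$ be a destructor of $A$. Suppose $s,h_j\models A$ for $0\le j\le m$, and the domains of the $h_j$ are not all equal. Then the run from $(s,h_0)$ in which every `malloc` fails reads an address that lies in all these domains and at which the $h_j$ do not all agree.*

*Proof.* Suppose it does not. Run $P$ from every $(s,h_j)$, letting every `malloc` fail. We show by induction on the number of steps that the runs execute the same commands with the same stores.

Assume this holds so far. Then the runs have written the same values to the same addresses and have freed the same addresses. If the next command accesses $p$, then $p\in\mathrm{Dom}(h_j)$ for every $j$, because nothing has been allocated and no run faults. If the command reads $p$, then the $h_j$ agree at $p$ by supposition. All runs therefore obtain the same value, whether or not $p$ has been overwritten.

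Hence all runs free the same set of addresses. They end with empty heaps, so this set equals $\mathrm{Dom}(h_j)$ for every $j$. This is a contradiction. □

**Proof of Theorem 1.** The members of a deadlock do not clash in its core, so they can be realized by heaps that agree on the core. By Lemma 1, an assertion with a deadlock has no destructor.

We now define $P_A$. It keeps the finite map $g$ of the cells read so far, initially empty. Call a layout $\pi$ at the initial store *live* if $\mathrm{Dom}(g)\subseteq D_\pi$ and $c_\pi$ agrees with $g$ wherever both are defined. The program repeats the following steps.

1. If all live layouts have the same footprint, free that footprint and stop.
2. Let $S$ be the intersection of all live footprints. Choose a set $T$ of live layouts, with as few members as possible, such that $\mathrm{Core}(T)=S$ and the footprints in $T$ are not all equal.
3. Read every address in $S\setminus\mathrm{Dom}(g)$ that is a points-to address of a member of $T$, and add the results to $g$.

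An execution of steps 2 and 3 is called a *round*.

A finite set $T$ exists in step 2. Start with two live layouts of different footprints, and add live layouts as long as this shrinks the finite core.

The steps are computable. Given $g$ and the values of the free variables, the test in step 1 is a Presburger sentence. For each $d$, so is the existence of a suitable $T$ with at most $d$ members. Witnesses can be found by enumeration. The heap-free part of the language can carry out this computation.

Suppose $A$ has no deadlock and $s,h\models A$. A layout realized by $h$ stays live. Hence $S\subseteq\mathrm{Dom}(h)$ and every read is safe. For the same reason, step 1 frees exactly $\mathrm{Dom}(h)$.

Since $T$ is not a deadlock, two of its members clash at some $p\in S$. Both are live, so $p\notin\mathrm{Dom}(g)$. Every round therefore extends $g$. As $g\subseteq h$, the program terminates. □

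### 4.2 Size of Deadlocks

Let $d\ge2$. We say that $A$ has *width at most $d$* if every nonempty finite set $T$ of layouts at one store has a subset $T'$ with $|T'|\le d$ and $\mathrm{Core}(T')=\mathrm{Core}(T)$.

If the footprints in $T$ are not all equal, we can require the same of $T'$. Indeed, if $T'$ has only one footprint, then that footprint is $\mathrm{Core}(T)$. We then replace $T'$ by one of its members and a member of $T$ with another footprint.

So width at most $d$ has two consequences. Every deadlock contains a deadlock with at most $d$ members, and $P_A$ always chooses a set with at most $d$ members.

**Lemma 2.** *Let $k,v\ge1$. Suppose $A$ has $b$ array atoms, at most $k$ points-to atoms in each disjunct, and at most $v$ points-to atoms in total. Then its width is at most*

1. *$2$, if $A$ is contiguous;*
2. *$2k+2$, under (One);*
3. *$(b+1)(k+1)$, under (Pos);*
4. *$\max(2,v^k)$, if $A$ is precise and satisfies (Val).*

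*Proof.* Let $T$ be given.

(1) If some footprint is empty, take that member. Otherwise take a member with the greatest left end and a member with the least right end.

For (2) and (3) we use the following observation. Suppose $T_0\subseteq T$, and $\mathrm{Core}(T_0)$ has at most $r$ addresses outside $\mathrm{Core}(T)$. For each such address, add a member of $T$ that omits it. This gives a suitable subset with at most $|T_0|+r$ members.

(2) If some member has no array, let $T_0$ consist of that member. Then $r\le k$.

Otherwise let $T_0$ consist of a member whose array has the greatest left end and a member whose array has the least right end. An address in both of these arrays lies in the array of every member. Any other address of $\mathrm{Core}(T_0)$ is a points-to address of one of the two. Hence $r\le2k$.

(3) The start addresses of the arrays depend only on the store. Cutting $\mathbb N$ just before each of them gives at most $b+1$ intervals. For every layout, the union of its arrays meets each such interval $J$ in an initial part of $J$, possibly empty.

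For each $J$, put into $T_0$ a member $\pi_J$ for which this part is shortest. An address in $J\cap D_{\pi_J}$ is either a points-to address of $\pi_J$ or lies in an array of every member. Hence $r\le(b+1)k$.

(4) At a fixed store, all stored values lie in a set $V$ with $1\le|V|\le v$. Keep one member of $T$ for each footprint. This preserves the core, and by precision the kept members clash pairwise.

Assign independent, uniformly random elements of $V$ to all their points-to addresses. For each kept $\pi$, the assignment extends $c_\pi$ with probability at least $v^{-k}$. These events are disjoint, so at most $v^k$ members are kept. □

**Proof of the upper bounds in Theorem 2.** Under (One), (Pos) or (Val), let $d$ be the corresponding number in Lemma 2. If $A$ has a deadlock, it has one with at most $d$ members. Under (Val) this also holds when $A$ is not precise, since then two members suffice.

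To find a deadlock, guess $d$ disjuncts and test the formula of Section 3.2. This proves decidability. Satisfiability of quantifier-free linear arithmetic over $\mathbb N$ is in NP [4]. The number $d$ is polynomial in $|A|$ under (One) and (Pos), and at most exponential under (Val). This gives the bounds coNP and coNEXP.

In general, trying $d=2,3,\dots$ semi-decides the existence of a deadlock. So the problem is in $\Pi^0_1$. □

## 5 Lower Bounds

The assertion $(\Pi\land\mathrm{emp})\lor(\Pi\land1\mapsto0)$ satisfies all four conditions, and it has a deadlock iff $\Pi$ is satisfiable. This proves coNP-hardness. The other two lower bounds come from one construction, which forces deadlocks to be long.

### 5.1 Ladders

The idea is to move a hole through a block of memory. Two consecutive positions of the hole clash at the next position. A deadlock must remove this clash from its core, so it must contain the next position as well.

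Let $n\ge2$. Suppose each layout at $s$ has a *level* in $\{0,\dots,n\}$. Let $R_0,R_1,R_2$ be disjoint sets of addresses, called *registers*. Let $\lambda_0,\dots,\lambda_{n+2}$ be distinct addresses outside them, called *links*. The layouts form a **ladder** if the following hold.

- **(L1)** Two layouts have the same footprint iff they have the same level.
- **(L2)** A layout of level $i$ omits all of $R_{\min(i,2)}$, and its footprint includes the other two registers. Layouts of different levels clash in every register that both footprints include.
- **(L3)** A layout of level $i$ omits $\lambda_i$ and no other link. It stores a bit $e$ at $\lambda_{i+1}$, with $e=0$ if $i<n$, and it stores $1$ at $\lambda_{i+2}$. It stores nothing at the other links.
- **(L4)** Every points-to address outside the registers and links lies in all footprints. We call these addresses *data cells*.

**Lemma 3.** *In a ladder, every deadlock has a member of each level, and hence at least three members. A deadlock exists iff there are layouts $\pi_0,\dots,\pi_n$ of levels $0,\dots,n$ such that $\pi_n$ has $e=1$ and no two of them clash at a data cell.*

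*Proof.* Let $T$ be a deadlock. By (L1) it has two members of different levels. Suppose it had no member of level $j$, where $j\in\{0,1\}$. Then $R_j\subseteq\mathrm{Core}(T)$, and those two members would clash there. So levels $0$ and $1$ occur in $T$.

Suppose levels $i-1$ and $i$ occur, where $1\le i<n$. Members of these levels store $1$ and $0$, respectively, at $\lambda_{i+1}$. So some member omits $\lambda_{i+1}$, and that member has level $i+1$. By induction all levels occur.

Choose $\pi_i\in T$ of level $i$ for each $i$. The link $\lambda_{n+1}$ is in the core and $\pi_{n-1}$ stores $1$ there, so $\pi_n$ has $e=1$. By (L4) there is no clash at a data cell.

Conversely, let $\pi_0,\dots,\pi_n$ be as stated. Their core contains no register address and none of $\lambda_0,\dots,\lambda_n$. Only the value $1$ is stored at $\lambda_{n+1}$ and $\lambda_{n+2}$. So they form a deadlock. □

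To express a ladder, fix a base address $B\ge1$. Let link $j$ be $\lambda_j=B+2n+1+2j$, and let data cell $j$ be $\lambda_j+1$. Writing $\lambda$ for the term $\lambda_i$, define
$$\begin{aligned}\Sigma_{\rm lad}\;\equiv\;&\mathrm{Arr}(B+2i,\,(B+2i)+2n)\\ &*\;\lambda+1\mapsto a\;*\;\lambda+2\mapsto e\;*\;\lambda+3\mapsto a'\;*\;\lambda+4\mapsto1\\ &*\;\mathrm{Arr}(\lambda+5,\,(\lambda+5)+2n).\end{aligned}$$
Its footprint is $[B+2i,\lambda_i+2n+5]\setminus\{\lambda_i\}$. For $0\le i\le n$, this includes every address of $[\lambda_0,\lambda_{n+2}+1]$ other than $\lambda_i$. The formula stores $a$ and $a'$ in data cells $i$ and $i+1$. The sizes of its arrays do not depend on $i$.

### 5.2 Undecidability under the Size Condition

It is $\Sigma^0_1$-complete whether a deterministic two-counter machine $M$ halts when started with zero counters [11]. Let the states of $M$ be $0,\dots,m-1$, and let a halting configuration be its own successor. Code the configuration $(q,c_1,c_2)$ by $q+m\cdot2^{c_1}3^{c_2}$. Let $a_0,a_1,\dots$ be the codes of the run of $M$.

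On codes, the instructions become multiplication, division and divisibility tests by $2$ and $3$. So there are quantifier-free formulas $\mathrm{Step}(a,a',z)$ and $\mathrm{Halt}(a,z')$ with the following properties, for every code $a$. The formula $\exists z\,\mathrm{Step}$ holds iff $a'$ codes the successor of $a$. The formula $\exists z'\,\mathrm{Halt}$ holds iff $a$ is halting.

Take $B=4$ and $R_j=\{j+1\}$. With $n$ as the only free variable, define
$$\phi_M\;\equiv\;\exists i\,a\,a'\,e\,r\,r'\,z\,z'\;(\Pi_M\land r\mapsto i*r'\mapsto i*\Sigma_{\rm lad}).$$
Here $\Pi_M$ is the conjunction of

- $2\le n$ and $i\le n$;
- $(r,r')=(2,3)$ if $i=0$, $(r,r')=(1,3)$ if $i=1$, and $(r,r')=(1,2)$ if $i\ge2$;
- $\mathrm{Step}(a,a',z)$ and $(i=0\to a=a_0)$;
- $e=0\lor(e=1\land i=n\land\mathrm{Halt}(a,z'))$.

**Proof of the hardness in Theorem 2 (3).** The symbolic heap $\phi_M$ satisfies (Size) and has two array atoms and six points-to atoms. For $n<2$ it has no layouts. For $n\ge2$ its layouts form a ladder, with the value of $i$ as the level. By Lemma 3, $\phi_M$ is precise.

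Layouts $\pi_0,\dots,\pi_n$ of levels $0,\dots,n$ have no clash at data cells iff, for each $i<n$, the value of $a'$ in $\pi_i$ equals the value of $a$ in $\pi_{i+1}$. By induction on $i$, this holds iff each $\pi_i$ has $(a,a')=(a_i,a_{i+1})$. Such layouts exist, and $\pi_n$ can have $e=1$ iff $a_n$ is halting.

So $\phi_M$ has a deadlock iff $M$ halts. By Theorem 1, it has a destructor iff $M$ does not halt. □

### 5.3 Hardness under the Content Condition

We use the following NEXP-complete tiling problem [14]. The input is a finite set of tiles, relations $H$ and $V$ on it, a tile $t_0$, and a number $w\ge3$ in binary. The question is whether the $w\times w$ square can be tiled with $t_0$ in its first cell, horizontally adjacent pairs in $H$, and vertically adjacent pairs in $V$.

**Proof of the hardness in Theorem 2 (2).** Identify tiles with numbers. Let $n$ be the constant $w^2-1$, and let $\ell$ be its number of bits. We change the previous construction in three ways.

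First, registers hold the level in binary, and the bits are carried by addresses. Take $B=8\ell$ and $R_j=[2\ell(j+1),\,2\ell(j+2)-1]$. Introduce bound variables $\beta_j,\beta'_j$ for $j<\ell$, with $\beta_j+\beta'_j=1$ and $i=\sum_j2^j\beta_j$. Replace $r\mapsto i$ by the separating conjunction, over $j<\ell$, of
$$2\ell r+2j+\beta_j\mapsto0\;*\;2\ell r+2j+\beta'_j\mapsto1 .$$
Do the same for $r'$. Different levels differ in some bit, so (L2) holds.

Second, replace the last array of $\Sigma_{\rm lad}$ by
$$\mathrm{Arr}(\lambda+5,(\lambda+5)+(2w-5))\;*\;\lambda+2w+1\mapsto a''\;*\;\mathrm{Arr}(\lambda+2w+2,(\lambda+2w+2)+2n).$$
This stores $a''$ in data cell $i+w$. A footprint of level $i$ now includes all of $[\lambda_0,\lambda_{n+w}+1]$ except $\lambda_i$.

Third, make $a,a',a'',e$ constants by taking one disjunct for each triple of tiles and each bit $e$. Its pure part contains the conditions on $r,r',\beta_j,\beta'_j$. With bound variables $x,y$, it also contains

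- $i=wy+x$, $\;x<w$ and $y<w$;
- $e=1\to i=n$, and $i=0\to a=t_0$;
- $x+1<w\to(a,a')\in H$, and $y+1<w\to(a,a'')\in V$.

In each disjunct, the statements about $a,a',a''$ and $e$ are truth constants.

The resulting assertion is computable in polynomial time and satisfies (Val) and (Size). Its layouts form a ladder.

Suppose $\pi_0,\dots,\pi_n$ are as in Lemma 3. Place in cell $(x,y)$ the tile $a$ of $\pi_{wy+x}$. There are no clashes at data cells. So the tiles $a'$ and $a''$ of that layout are those placed at $(x+1,y)$ and $(x,y+1)$, whenever these cells exist. We obtain a tiling.

Conversely, list a tiling row by row in data cells $0,\dots,n$, and put arbitrary tiles in data cells $n+1,\dots,n+w$. This determines layouts as in Lemma 3, with $e=1$ at level $n$.

So the assertion has a destructor iff there is no tiling. □

This completes the proof of Theorem 2.

## 6 Number of Reads

The *read cost* of a destructor of $A$ is the supremum of the number of reads it executes, over all runs from models of $A$. Heap-free computation and `free` commands are not counted.

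**Theorem 3 (Read Cost).** *Let $A$ have at most $k\ge1$ points-to atoms in each disjunct.*

1. *If $A$ has a destructor and satisfies (Pos), (One) or (Val), then $P_A$ has finite read cost. Under (Pos) or (One) the cost is at most $2^{\mathrm{poly}(|A|)}$.*
2. *If $A$ is contiguous, then it has a destructor iff it is precise. In that case $P_A$ has read cost at most $8k(k+1)\binom{2k}{k}$.*
3. *For each $k\ge2$ there is a precise contiguous symbolic heap, with $k$ points-to atoms and size polynomial in $k$, whose destructors all have read cost at least $2^{k-1}-1$.*
4. *There is a symbolic heap satisfying (Size) that has destructors, all of infinite read cost.*

### 6.1 Upper Bounds

Fix a run of $P_A$ from a model of an assertion without deadlocks. Write $T_t$ and $S_t$ for the sets of round $t$. The set of live layouts only shrinks, so the sets $S_t$ only grow. No address is read twice.

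We use two results from extremal set theory.

- *Sunflower lemma* [7]. Among more than $r!\,(\nu-1)^r$ distinct sets of size $r$, there are $\nu$ sets whose pairwise intersections are all the same.
- *Skew Bollobás theorem* [8]. Let $X_1,Y_1,\dots,X_m,Y_m$ be sets of size at most $k$. If $X_i\cap Y_i=\emptyset$ for all $i$ and $X_i\cap Y_j\neq\emptyset$ for all $i<j$, then $m\le\binom{2k}{k}$.

**Proof of Theorem 3 (1).** An assertion with a destructor is precise, so Lemma 2 bounds the width by some $d$. Put $q=dk$. It suffices to bound the number of reads by $2^{O(q\log q)}$.

Let $Q_t$ be the set of points-to addresses of the members of $T_t$. Then $|Q_t|\le q$, so each round reads at most $q$ cells. Put $\nu=(q+1)(q+3)$, and suppose there are more than $(q+1)!\,\nu^{q+1}$ rounds.

Pad each $Q_t$ to size $q+1$ with dummy elements private to $t$, and apply the sunflower lemma. We obtain $\nu$ rounds whose sets $Q_t$ intersect pairwise in one set $K$, with $|K|\le q$.

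The sets $K\cap S_t$ form a chain, so they take at most $q+1$ values. Hence $q+3$ of our rounds give the same value $K'$. After the first of these rounds, all of $K'$ has been read. So layouts from the other $q+2$ rounds do not clash in $K'$.

We now choose at most one layout from each of these $q+2$ rounds. For every $p\in K\setminus K'$ we use a separate round $t$ and choose a member of $T_t$ that omits $p$. There is one, because $p\notin S_t$. From two further rounds we choose layouts with different footprints. This is possible because each $T_t$ has at least two footprints.

Layouts from different rounds can clash only in $K$, and hence only in $K\setminus K'$. This set is disjoint from the core of the chosen layouts. So they form a deadlock, which is a contradiction. □

**Proof of Theorem 3 (2).** By Lemma 2 the width is at most $2$. So $A$ has a deadlock iff it has one with two members, that is, iff it is not precise.

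Suppose $A$ is precise, and write $T_t=\{\pi_t,\rho_t\}$. Colour the footprints red and blue independently at random. Each round has $D_{\pi_t}$ red and $D_{\rho_t}$ blue with probability $1/4$. Fix a colouring for which at least a quarter of the rounds have this property, and keep only those rounds. For kept rounds $i$ and $j$, the layouts $\pi_i$ and $\rho_j$ have different footprints, so they clash.

Let $X_t$ be the set of points-to addresses of $\pi_t$ that are not read *before* round $t$. Let $Y_t$ be the set of points-to addresses of $\rho_t$ that are not read *in* round $t$. A points-to address of both layouts lies in $S_t$, so it is read in round $t$ or earlier. Hence $X_t\cap Y_t=\emptyset$.

Let $i<j$ be kept rounds. Both $\pi_i$ and $\rho_j$ are live at the start of round $i$, so they clash at an address in $X_i$. This address is in $Y_j$ unless it is read in round $j$.

For each $i$, at most $k$ rounds read an address of $X_i$. Go through the kept rounds in order, and for each surviving $i$ discard the later rounds that do so. At least a fraction $1/(k+1)$ of the kept rounds survive, and the survivors satisfy $X_i\cap Y_j\ne\emptyset$ for $i<j$.

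By the skew Bollobás theorem, the run has at most $4(k+1)\binom{2k}{k}$ rounds. Each round reads at most $2k$ cells. □

### 6.2 Lower Bounds

**Proof of Theorem 3 (3).** Let $N=2^{k-1}$. For $0\le t<N$, the *pivots* of $t$ are the numbers
$$2^{j+1}\lfloor t/2^{j+1}\rfloor+2^j\qquad(0\le j<k-1).$$
These are $k-1$ distinct numbers in $[1,N-1]$. If $t<t'$, then the highest bit in which they differ gives a common pivot $m$ with $t<m\le t'$.

Put $Z=2N+2$ and $\varepsilon_t=(-1)^t$. We define a layout $\pi_t$ for each $t$. Its footprint is the interval with end points $Z+\varepsilon_t(2t+1)$ and $Z-\varepsilon_t(2N+1)$. It stores

- $t$ at $Z-2\varepsilon_tN$;
- $1$ at $Z+2\varepsilon_tm$, for each pivot $m\le t$ of $t$;
- $0$ at $Z-2\varepsilon_tm$, for each pivot $m>t$ of $t$.

These $k$ addresses are distinct even numbers inside an interval with odd end points. They leave $k+1$ nonempty gaps. So the layouts are described by one symbolic heap in which $k+1$ arrays alternate with $k$ points-to atoms.

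Its pure part computes the end points and the $k$ address-value pairs from the bits of a bound variable $t$. It says that the atoms are adjacent and fill the interval, and that each pair is given by one of the points-to atoms. The size is polynomial in $k$.

Distinct layouts of the same parity clash at $Z-2\varepsilon_tN$. If $t<t'$ have opposite parity, take a common pivot $m$ with $t<m\le t'$. Then $\pi_t$ and $\pi_{t'}$ clash at $Z-2\varepsilon_tm=Z+2\varepsilon_{t'}m$. So the symbolic heap is precise. By (2) it has a destructor.

Let $h_t$ realize $\pi_t$ with $1$ in every array cell. Fix $t\le N-2$ and consider $h_t,h_{t+1},\dots,h_{N-1}$. Their domains are not all equal. Because of $h_t$ and $h_{t+1}$, the common part of the domains lies between $Z+\varepsilon_t(2t+1)$ and $Z-\varepsilon_t(2t+3)$.

For $u\ge t$, the heap $h_u$ can differ from $1$ only at addresses $Z-2\varepsilon_um$ with $u<m\le N$. Such an address lies in the common part only if $u=t$ and $m=t+1$.

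By Lemma 1, every destructor reads $Z-2\varepsilon_t(t+1)$ in its run from $h_{N-1}$ with failing `malloc`. This gives $N-1$ distinct addresses read in one run. □

The layouts in this proof clash pairwise. If unallocated cells could be read without harm, the certificate argument of Blum and Impagliazzo [3] would identify the layout with $O(k^2)$ reads. The exponential cost is thus caused by memory safety.

**Proof of Theorem 3 (4).** Take $\phi_M$ from Section 5.2 for a machine $M$ that does not halt. It has a destructor. Fix $n\ge2$, and let $\pi_i$ be a layout of level $i$ with $(a,a')=(a_i,a_{i+1})$ and $e=0$.

Let $h_0$ realize $\pi_0$, with $a_j$ in data cell $j$ for $j\le n+1$ and with $1$ at $\lambda_2,\dots,\lambda_{n+2}$. For $1\le i\le n$, let $h_i$ realize $\pi_i$ and agree with $h_0$ on all array cells of $\pi_i$ that lie in $\mathrm{Dom}(h_0)$. Where both are defined, $h_i$ differs from $h_0$ only in the registers and at $\lambda_{i+1}$.

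For $2\le j\le n$, apply Lemma 1 to $h_0,\dots,h_j$. The common part of their domains contains no register address and none of $\lambda_0,\dots,\lambda_j$. So the run from $h_0$ with failing `malloc` reads $\lambda_{j+1}$.

Every destructor therefore performs at least $n-1$ reads in this run, and $n$ is arbitrary. □

## 7 Conclusion and Future Work

We characterized the assertions with arrays that have a destructor and classified the decision problem. Excluding existential variables from start addresses or from cell contents makes it decidable, and so does allowing only one array per disjunct. The size condition, which suffices for entailment, does not. For contiguous assertions precision is sufficient, although exponentially many reads may be needed.

Two questions remain. Our exponential lower bound on reads is for contiguous assertions, and we do not know whether it also holds under (Pos) or (One). Also, bounded width is only a sufficient condition for decidability. It would be useful to know exactly which Presburger-definable families of footprints give a decidable deallocation problem.
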